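\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathsf k}

\title{On What Consistency Distillation Forgets:\\ From a Memorizing Teacher to an Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are commonly distilled before release, and recent experiments show that a consistency-distilled student copies far fewer training samples than its teacher at similar quality. They do not show whether the student has lost those samples or has merely stopped displaying them. We answer this question for random feature students and a perfectly memorizing teacher, by analyzing the whole stop-gradient recursion from clean data to pure noise. At every polynomial width, the student copies with vanishing probability, and it attains the teacher's mean and covariance as the time grid is refined. Direct regression on the same teacher collapses instead. What the student contains depends on its width $p$, the sample size $n$ and the dimension $d$. For Gaussian data and $n\gg p+d$, it recovers the population flow map. For any well-spread training set and $p\gg n$, in a polynomial range that includes the proportional regime, it converges to an explicit Hebbian associative memory of the training set. A seed that is only faintly correlated with a typical training sample then returns that sample, up to scale. Distillation can therefore take the memorization ratio from one to zero while keeping almost every training sample retrievable.
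\end{abstract}

\section{Introduction}

A diffusion model that minimizes its training loss exactly generates its own training set~\cite{biroli}. Much is now known about how finite width and finite training time prevent this outcome~\cite{bonnaire,george,latourelle}. The model that reaches users, however, is often a one-step student obtained by consistency distillation~\cite{song}.

Jiang and Zou~\cite{jiang} found that this second stage sharply lowers the fraction of generated images that copy training images, often with no loss in quality. As an explanation, they studied the curvature of the consistency loss in a random feature neural network (RFNN) and argued that distillation suppresses sample-specific directions. Their calculation concerns one noise level, without a boundary condition, so it does not identify the generator that training produces. It leaves open the question that matters to anyone who would use distillation to protect training data:
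\begin{center}
\emph{When a distilled student stops copying, has it forgotten the training samples?}
\end{center}

We take a teacher that has memorized perfectly and train an RFNN student to stationarity at every noise level, with no early stopping and no ridge penalty. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Copying disappears at matched moments.} At every polynomial width, the memorization ratio falls from $1-o(1)$ to $o(1)$, while the Fr\'echet distance to the teacher tends to zero with the mesh of the time grid. Regression on the teacher's outputs loses essentially all variance (Theorem~\ref{thm:copy}).
\item \textbf{Narrow students forget.} For Gaussian data and $n\gg p+d$, the student converges to the population flow map, although its teacher stays far from the population (Theorem~\ref{thm:narrow}).
\item \textbf{Wide students conceal.} Our main result (Theorem~\ref{thm:wide}) states that for $p\gg n$ and $np\ll d^3/\log^6d$, the one-step generator converges to
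\begin{equation}\label{eq:hebb}
\Psi(x)=\frac1{\sqrt{np}}\sum_{\nu=1}^n x_\nu\sum_{j=1}^p H_\ell(w_j\cdot x_\nu)\,\sigma(w_j\cdot x).
\end{equation}
Here $x_\nu$ are the training samples, $w_j$ are the random weights, $\sigma$ is the normalized nonlinear part of the activation, and $H_\ell$ is its lowest Hermite component. This is a Hebbian memory, and the student recalls almost every training sample from a faint cue (Corollary~\ref{cor:recall}).
\end{itemize}
The memorization ratio and the Fr\'echet distance to the teacher both tend to zero in the last two regimes. These metrics therefore cannot tell forgetting from concealment.

\section{Related Work}

\paragraph{Memorization in Diffusion Models.}
Learning curves and training time scales for RFNN scores were derived in~\cite{george,bonnaire}. The closest rigorous work is that of Latourelle-Vigeant et al.~\cite{latourelle}. They show that a kernel denoiser splits into a linear map and bumps around the samples, and that the reverse diffusion does not see the bumps. They do not study distillation. We find that distillation has the opposite effect: the sample-specific component becomes the entire generator. Reconstruction from supervised random feature models is studied in~\cite{iurada}.

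\paragraph{Consistency Distillation.}
Existing guarantees bound the sampling error of a student that approximates the relevant flow well~\cite{song,li,dou,boffi}. Our students are far from the teacher's flow map, and the task is to find out what they are close to. Empirically, instance-level audits fail on students trained by distribution matching, although a distributional trace survives~\cite{audit}. Agarwal and Kim~\cite{agarwal} regress a transformer on the memorizing flow map of categorical data and give evidence that it falls back on the population flow map. Theorem~\ref{thm:narrow} proves a statement of this kind for consistency distillation on Gaussian data.

\paragraph{Associative Memory and Repeated Projections.}
Memories built from random addresses and Hebbian sums go back to Kanerva~\cite{kanerva}; see~\cite{hoover} for a random feature version. The empirical score has also been identified with a dense associative memory~\cite{ambrogioni,pham}. That memory is our teacher, whereas \eqref{eq:hebb} is a different map that emerges from training. Our proofs use the classical fact that projecting onto slowly moving subspaces preserves norms. It underlies adiabatic transport and the quantum Zeno effect~\cite{kato,misra}, and the comparison bound in Lemma~\ref{lem:compare} is a discrete form of a standard estimate for Galerkin dynamics~\cite{lubich}. Lemma~\ref{lem:hyper} iterates a Gaussian Sobolev inequality as in~\cite{adamczak}; for hypercontractivity in random feature regression, see~\cite{mei}.

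\section{Definitions and Preliminaries}

\subsection{The Memorizing Teacher}

Fix training samples $x_1,\dots,x_n\in\R^d$, and let $\gamma=\mathcal N(0,I_d)$. We index Ornstein--Uhlenbeck time $t$ by the angle $\theta\in[0,\pi/2]$ with $\cos\theta=e^{-t}$, and abbreviate $r=\cos\theta$, $s=\sin\theta$. For $I$ uniform on $\{1,\dots,n\}$ and an independent $\xi\sim\gamma$, put
\[
y_\theta=r x_I+s\xi,\qquad \dot y_\theta=-s x_I+r\xi .
\]
A dot always denotes the $\theta$-derivative at fixed $(I,\xi)$. The teacher is the exact minimizer of the empirical denoising loss. Its denoiser and probability-flow velocity are
\[
D_\theta(x)=\E[x_I\mid y_\theta=x],\qquad v_\theta(x)=\E[\dot y_\theta\mid y_\theta=x]=\frac{rx-D_\theta(x)}{s}.
\]
Let $Z_\theta$ solve $dZ_\theta/d\theta=v_\theta(Z_\theta)$ with $Z_{\pi/2}=z\sim\gamma$. By the continuity equation, $Z_\theta$ has the law of $y_\theta$. The teacher outputs $Z_{\theta_0}$, where $\theta_0\in(0,1/10]$ may be arbitrarily small.

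We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_q$ for the $L^q(\gamma)$ norm. Expectation over $z$ or $(I,\xi)$, with the data and weights fixed, is $\Eh$. For a random vector $U\in\R^d$ we set
\[
\|U\|=\big(d^{-1}\Eh|U|^2\big)^{1/2},\qquad \|U\|_*=\big(\E_W\|U\|^2\big)^{1/2},
\]
where $W$ is the random weight matrix introduced below. A training sample will have size about one in these norms.

\subsection{Consistency Distillation}

Take a grid $\theta_0<\dots<\theta_K=\pi/2$ with steps $\Delta_k=\theta_k-\theta_{k-1}$ and mesh $\Delta=\max_k\Delta_k$. At each grid time the student is a map $f_k$ whose coordinates lie in a finite-dimensional function space $V$. Each time has its own readout, and the target is frozen by a stop-gradient. Since each loss is then a convex quadratic, the stationary student is determined by
\begin{equation}\label{eq:cd}
f_0(x)=x,\qquad f_k=\operatorname*{arg\,min}_{f\in V^d}\ \Eh\big|f(Z_{\theta_k})-f_{k-1}(Z_{\theta_{k-1}})\big|^2 .
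\end{equation}
The one-step generator is $f_K(z)$. The case $K=1$ is direct regression on the teacher's outputs.

Let $F_k=f_k(Z_{\theta_k})$, and let $P_k$ be the orthogonal projection of $L^2(\gamma)$ onto $\{h(Z_{\theta_k}):h\in V\}$, acting coordinatewise. Then \eqref{eq:cd} says that $F_k=P_k\cdots P_1Z_{\theta_0}$. Similarly, let $\Pi_\theta$ project $L^2(I,\xi)$ onto $\{h(y_\theta):h\in V\}$. Equality of laws gives $\|P_k u(Z_{\theta_k})\|=\|\Pi_{\theta_k}u(y_{\theta_k})\|$ for every square-integrable $u$.

\begin{lemma}[Comparison]\label{lem:compare}
(a) If $u(\theta,x)$ is $C^1$ with derivatives of polynomial growth, then for $\theta_0\le\theta'\le\theta''\le\pi/2$,
\[
\|u(\theta'',Z_{\theta''})-u(\theta',Z_{\theta'})\|\le\int_{\theta'}^{\theta''}\Big\|\frac d{d\theta}u(\theta,y_\theta)\Big\|\,d\theta .
\]
(b) If $g_k\in V^d$ and $G_k=g_k(Z_{\theta_k})$, then $\|F_k-G_k\|\le\|F_0-G_0\|+\sum_{j=1}^k\|P_j(G_j-G_{j-1})\|$.
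\end{lemma}
The proof is in Appendix~\ref{app:tools}.

\subsection{Random Feature Parameterization}

Let $W$ have independent rows $w_1,\dots,w_p\sim\mathcal N(0,I_d/d)$. The space $V$ consists of the functions
\begin{equation}\label{eq:V}
h(x)=a_0+a\cdot x+\sum_{j=1}^p b_j\,\sigma(w_j\cdot x).
\end{equation}
This is the RFNN of~\cite{jiang} with a trainable affine skip connection, which makes the boundary condition $f_0(x)=x$ representable.

\begin{assumption}[Activation]\label{ass:act}
The function $\sigma$ is smooth and not affine, and each of its derivatives of order at least one is bounded.
\end{assumption}
Let $H_j$ be the orthonormal Hermite polynomials. Subtracting an affine function from $\sigma$ and rescaling it does not change $V$, so we normalize
\[
\sigma=\sum_{j\ge\ell}\sigma_jH_j,\qquad \sum_j\sigma_j^2=1,\qquad \sigma_\ell>0,\qquad \ell\ge2 .
\]
For $\tanh$ we have $\ell=3$. For softplus, GELU and SiLU we have $\ell=2$.

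\begin{assumption}[Well-spread data]\label{ass:data}
Let $\mu=(\log d)/\sqrt d$. For a constant $\kappa\ge9$ we have $d\le n\le d^\kappa$, $p\le d^\kappa$, and
\[
\max_{\nu,\nu'}\Big|\frac{x_\nu\cdot x_{\nu'}}d-\mathbf 1_{\nu=\nu'}\Big|\le\mu,\qquad
\frac1n\sum_\nu x_\nu x_\nu^\top\preceq\kappa I_d,\qquad
\frac1n\sum_\nu\Big(\frac{|x_\nu|^2}d-1\Big)^2\le\frac\kappa d .
\]
\end{assumption}
This is a deterministic condition. By standard Gaussian concentration, its three inequalities hold with probability $1-o(1)$ for independent samples from $\mathcal N(0,\Sigma)$ whenever
\begin{equation}\label{eq:Sigma}
\operatorname{Tr}\Sigma=d,\qquad (9/\kappa)I_d\preceq\Sigma\preceq(\kappa/9)I_d .
\end{equation}
Both assumptions are in force throughout. Constants $C,c>0$ depend only on $\sigma$ and $\kappa$, and $d$ is sufficiently large. A quantity is \emph{negligible} if it is smaller than every fixed power of $1/d$.

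\section{Memorization and Generation Quality of the Student}

Following~\cite{yoon,jiang}, an output is a \emph{copy} if its distance to the nearest training sample is less than one third of its distance to the second nearest. The \emph{memorization ratio} is the probability of a copy. The \emph{Fr\'echet distance} between two laws on $\R^d$ is the squared Wasserstein distance $W_2^2$ between Gaussians with the same means and covariances as those laws. We write $L=\sum_k\Eh|F_k-F_{k-1}|^2$ for the total consistency loss.

The first lemma says that no readout, however it depends on the data, can concentrate a function in $V$ on a rare event.

\begin{lemma}[Moment equivalence]\label{lem:hyper}
There is an integer $M=M(\sigma,\kappa)$ such that, outside an event of negligible probability over $W$, every $h$ as in \eqref{eq:V} satisfies $|b|\le C\|h\|_2$ and $\|h\|_q\le Cq^{M/2}\|h\|_2$ for all $q\ge2$.
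\end{lemma}

\begin{theorem}[No copying at matched moments]\label{thm:copy}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For every $W$ and every grid, $\Eh F_K=\Eh Z_{\theta_0}$ and
\begin{equation}\label{eq:conserve}
\Cov(Z_{\theta_0})-\Cov(F_K)=\sum_{k=1}^K\Eh(F_k-F_{k-1})(F_k-F_{k-1})^\top .
\end{equation}
The Fr\'echet distance between student and teacher is at most $L$. Moreover $L\le C'\Delta$, where $C'$ depends on $V$, the data and $\theta_0$, but not on the rest of the grid.
\item The teacher's memorization ratio is at least $1-e^{-cd}$. On the event of Lemma~\ref{lem:hyper}, the student's is at most $\exp(-d^c)$ for every grid.
\item On the same event, direct regression ($K=1$) gives $\|f_1(z)\|\le\theta_0+(\log d)^C/\sqrt d$.
\end{enumerate}
\end{theorem}
Both proofs are in Appendix~\ref{app:copy}.

Limited capacity alone does not produce the behavior seen in experiments. By (c), the same network trained on the same teacher by regression outputs almost nothing. Many small consistency steps preserve variance because the loss in each step is quadratic in its length. This agrees with the observation in~\cite{jiang} that finer grids improve quality without restoring memorization. Identity \eqref{eq:conserve} uses only stationarity in an affine output layer, so it also holds for deep students with a separate such layer at each time.

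\section{Theoretical Analysis of the Distilled Generator}

We now identify the generator itself.

\subsection{Narrow Students Recover the Population Flow}

For the population $\mathcal N(0,\Sigma)$, the probability flow sends $z$ to $\Sigma^{1/2}z$.

\begin{theorem}[Forgetting]\label{thm:narrow}
Let the samples be independent draws from $\mathcal N(0,\Sigma)$ with $\Sigma$ as in \eqref{eq:Sigma}, and let $\mathcal A$ be the event that they satisfy Assumption~\ref{ass:data}. For every fixed $W$,
\[
\E_{\rm data}\big[\mathbf 1_{\mathcal A}\,\|f_K(z)-\Sigma^{1/2}z\|\big]\le C\Big(\sqrt{\frac{p+d}n}+\theta_0+\Delta+\mu\Big).
\]
On $\mathcal A$, the $W_2$ distance from the teacher's output law to $\mathcal N(0,\Sigma)$ is at least $(\sqrt2-C\theta_0-C\mu)\sqrt d$.
\end{theorem}
The proof is in Appendix~\ref{app:narrow}. When the upper bound tends to zero, the student is at Wasserstein distance $o(\sqrt d)$ from the population, and its limit does not depend on the training set.

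\subsection{Wide Students Become Associative Memories}

For the rest of this section, assume $p\ge n$ and $\delta\le1$, where
\[
\eps=\Big(\frac np\Big)^{1/(2\ell)},\qquad \delta=\mu^3\sqrt{np},\qquad
m(\theta)=\sigma_\ell\sqrt{\frac pn}\cos^\ell\theta,\qquad \alpha(\theta)=\arctan m(\theta).
\]
On a noisy training sample, the map $\Psi$ of \eqref{eq:hebb} returns a signal of strength $m$ plus a remainder that varies slowly in time.

\begin{lemma}[Signal and remainder]\label{lem:signal}
Write $\Psi(y_\theta)=m\,x_I+N_\theta$. Then $\|N_\theta\|_*+\|\dot N_\theta\|_*\le C$ for all $\theta\in[0,\pi/2]$.
\end{lemma}

Our candidate for the student at time $\theta$ is $\cos\alpha\,\Psi$, for which
\begin{equation}\label{eq:rotation}
\cos\alpha\,\Psi(y_\theta)=\sin\alpha\;x_I+\cos\alpha\;N_\theta .
\end{equation}
At low noise $\alpha$ is close to $\pi/2$ and the candidate returns the training sample. In a window of width about $\eps$ next to pure noise, it turns through a right angle and ends at $\Psi(z)$. The main estimate says that the direction of this turn is nearly orthogonal to everything the student can represent. The stop-gradient update therefore does not resist it.

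\begin{lemma}[Orthogonality]\label{lem:orth}
Let $Y_\theta=\cos\alpha\;x_I-\sin\alpha\;N_\theta$. For all $\theta\in(0,\pi/2]$,
\[
\|\Pi_\theta Y_\theta\|_*\le C\min\big\{1,\ \delta+\eps m^{1/\ell}+\eps^2m^2\big\}.
\]
\end{lemma}

\begin{theorem}[The Hebbian limit]\label{thm:wide}
Let $\eta=\eps+\delta+\theta_0+\Delta/\eps$. For every $k$,
\[
\Big\|f_k(y_{\theta_k})-\frac{\Psi(y_{\theta_k})}{\sqrt{1+m(\theta_k)^2}}\Big\|_*\le C\eta .
\]
In particular $\|f_K(z)-\Psi(z)\|_*\le C\eta$. The total loss satisfies $\E_WL\le C\eta d$.
\end{theorem}
The proofs are in Appendices~\ref{app:signal}--\ref{app:wide}.

In the proportional regime $n=\psi_nd$, $p=\psi_pd$ of~\cite{jiang}, we have $\delta\to0$. Taking $\theta_0\le\eps$ and a uniform grid with $K\ge\eps^{-2}$ steps gives a limiting error $O((\psi_n/\psi_p)^{1/(2\ell)})$. The number of steps needed is thus independent of the dimension.

Each row of the readout in \eqref{eq:hebb} is a combination of the $n$ sample-specific vectors $(H_\ell(w_j\cdot x_\nu))_{j\le p}$. So in this model copying does not stop because such directions are suppressed. It stops because a typical seed produces a superposition of many samples. There is no formal conflict with~\cite{jiang}, whose teacher is itself an RFNN.

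\subsection{Recalling the Training Set}

\begin{corollary}[Recall]\label{cor:recall}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For each $\theta\in[0,\pi/2)$ there is an event $\mathcal B$ for $W$, with complement of negligible probability, such that the one-step generator satisfies
\[
\Big\|\mathbf 1_{\mathcal B}\Big(\frac{f_K(r x_I+s\xi)}{m(\theta)}-x_I\Big)\Big\|_*\le C\sqrt{\frac nd}\;\frac{\eta}{r^\ell}.
\]
\item Add any number of further features to $V$, and use any grid. The resulting student satisfies, for $k<K$,
\[
\|f_k(y_{\theta_k})-x_I\|_*\le C\big(\theta_0+\eps+(\eps/\cos\theta_k)^\ell\big).
\]
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:recall}. Part (b) shows that making the student still wider does not remove the samples. Part (a) has two further consequences when $n=O(d)$ and $\eta\to0$. Both hold with probability tending to one.

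\noindent\textbf{(I) One query decides membership.}
Take $r=1$. By Markov's inequality, all but $o(n)$ training samples satisfy $|f_K(x_\nu)|\ge\frac12\sigma_\ell\sqrt{pd/n}$. A fresh sample $x\sim\gamma$ has $\E|f_K(x)|^2\le(1+\mu)d$ by Theorem~\ref{thm:copy}(a). For standard Gaussian data, comparing $|f_K(x)|$ with $(p/n)^{1/4}\sqrt d$ is therefore a membership test with vanishing errors of both kinds.

\noindent\textbf{(II) Ordinary samples contain the data.}
Let $r\to0$ slowly enough that the bound in (a) still vanishes. For all but $o(n)$ indices $\nu$, the set of seeds $x$ with $|f_K(x)/m-x_\nu|=o(\sqrt d)$ has probability at least $1/2$ under $\mathcal N(rx_\nu,s^2I_d)$. This law has relative entropy at most $r^2d$ with respect to $\gamma$. By the data processing inequality, the set has $\gamma$-probability at least $\frac14e^{-2r^2d}$. Hence $e^{o(d)}$ unconditional samples, divided by $m$, include near copies of almost all training samples.

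\section{Conclusion and Discussion}

Consistency distillation of a memorizing teacher into an RFNN removes copying and preserves the first two moments. A narrow student achieves this by learning the population map, and a wide one by storing the training set in superposition. A drop in the memorization ratio is thus not evidence that data have been removed. Our analysis suggests an additional audit: give the generator a candidate sample in place of its noise input.

The results assume the exact empirical teacher and its exact flow, the squared loss, frozen features, and a separate readout at each time. We identify the generator as $p/n$ becomes small or large, but not at a fixed intermediate ratio, and formula \eqref{eq:hebb} is proved only for $np\ll d^3/\log^6d$. We give no polynomial-time extraction without a cue. Whether students that learn their features conceal data in the same way remains open.

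\appendix
\section{Proofs}

\subsection{Standard Tools and Proof of Lemma~\ref{lem:compare}}\label{app:tools}

Throughout, $X$ is a standard normal variable and $w,w'$ are independent copies of a row of $W$. We use the following facts~\cite{pisier,janson,vershynin}.
\begin{enumerate}[label=(T\arabic*),leftmargin=*,nosep]
\item For locally Lipschitz $F\in L^q(\gamma)$ with values in a Euclidean space and $q\ge2$, $\|F-\E F\|_q\le C\sqrt q\,\|\nabla F\|_q$. In particular, a centered $t$-Lipschitz real function of $w$ is sub-Gaussian with constant $Ct/\sqrt d$.
\item For smooth $h$ with derivatives of polynomial growth, $|\E_\gamma\nabla^jh|^2\le j!\,\|h\|_2^2$.
\item For Gaussian polynomials of a fixed degree, any two $L^q$ norms with $1\le q<\infty$ are equivalent, with dimension-free constants.
\item Let a $p\times n'$ matrix, $n'\le p$, have independent centered rows whose unit linear forms are sub-Gaussian with constant $t$. Its operator norm is at most $Ct\sqrt p$ with probability at least $1-2e^{-p}$.
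\end{enumerate}
Assumption~\ref{ass:data} gives, for all real $u_\nu$ and all $\theta$,
\begin{equation}\label{eq:frame}
\Big|\sum_\nu u_\nu x_\nu\Big|^2\le\kappa n\sum_\nu u_\nu^2,\qquad \Eh y_\theta y_\theta^\top\preceq\kappa I_d,\qquad \Eh\dot y_\theta\dot y_\theta^\top\preceq\kappa I_d .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The derivative of $u(\theta,Z_\theta)$ is $(\partial_\theta u+\nabla u\,v_\theta)(\theta,Z_\theta)$. It has the law of $\Eh[\frac d{d\theta}u(\theta,y_\theta)\mid y_\theta]$, so (a) follows from the inequalities of Minkowski and Jensen. For (b), use $P_jG_j=G_j$ to write $F_j-G_j=P_j(F_{j-1}-G_{j-1})-P_j(G_j-G_{j-1})$, and recall that $P_j$ is a contraction.
\end{proof}

We also need a quantitative form of the known collapse of the empirical denoiser onto one sample~\cite{biroli}.

\begin{lemma}\label{lem:collapse}
Let $e_\theta=(D_\theta(y_\theta)-x_I)/s$, so that $v_\theta(y_\theta)=\dot y_\theta-e_\theta$. Then $\|e_\theta\|+\|\dot e_\theta\|$ is negligible, uniformly over $\theta>0$ with $\cos\theta\ge\mu$.
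\end{lemma}
\begin{proof}
Put $\tau=\cot\theta\ge\mu$ and condition on $I$. We have $D_\theta(y_\theta)-x_I=\sum_{\nu\ne I}\pi_\nu(x_\nu-x_I)$, where the probability weights $\pi_\nu$ are proportional to $e^{u_\nu}$ and
\[
u_\nu=-\tfrac12\tau^2|x_I-x_\nu|^2-\tau\,\xi\cdot(x_I-x_\nu).
\]
Since $u_I=0$, we get $\pi_\nu^4\le\pi_\nu^{1/2}\le e^{u_\nu/2}$. For $\nu\ne I$ we have $d\le|x_I-x_\nu|^2\le3d$, and so $\E_\xi\pi_\nu^4\le e^{-\tau^2d/8}$. Differentiating the weights gives $|\partial_\tau[D_\theta(y_\theta)]|\le C\sqrt d\sum_{\nu\ne I}\pi_\nu|\partial_\tau u_\nu|$, and $\partial_\tau u_\nu$ has $L^4$ norm at most $Cd(1+\tau)$. Finally $s^{-2}=|\dot\tau|=1+\tau^2$. Both norms are therefore at most $d^C(1+\tau)^Ce^{-\tau^2d/32}$, which is negligible uniformly in $\tau\ge\mu$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:hyper} and Theorem~\ref{thm:copy}}\label{app:copy}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
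By Assumption~\ref{ass:act}, $\sigma$ is not a polynomial, so we may fix $M>2\kappa$ with $\E\sigma^{(M)}(X)=\sqrt{M!}\,\sigma_M\ne0$. Let $\mathcal E$ be the event that $|w_i\cdot w_j-\mathbf 1_{i=j}|\le\mu$ for all $i,j$. By Bernstein's inequality, its complement has negligible probability. Since $p\mu^M\to0$, Gershgorin's theorem applied to the matrix $((w_i\cdot w_j)^M)$ shows that on $\mathcal E$,
\begin{equation}\label{eq:riesz}
\tfrac12|u|^2\le\Big|\sum_ju_jw_j^{\otimes M}\Big|^2\le2|u|^2\qquad(u\in\R^p).
\end{equation}
Now $\nabla^Mh(x)=\sum_jb_j\sigma^{(M)}(w_j\cdot x)w_j^{\otimes M}$, and $|\E\sigma^{(M)}(|w_j|X)|\ge c$ on $\mathcal E$. Thus \eqref{eq:riesz} and (T2) give
\[
|b|\le C|\E_\gamma\nabla^Mh|\le C\|h\|_2,\qquad \sup_x|\nabla^Mh(x)|\le C|b| .
\]
By (T1) and (T2), $\|\nabla^jh\|_q\le\sqrt{j!}\,\|h\|_2+C\sqrt q\,\|\nabla^{j+1}h\|_q$. Apply this for $j=0,\dots,M-1$.
\end{proof}

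\begin{proof}[Proof of Theorem~\ref{thm:copy}]
(a) Each coordinate of $F_{k-1}-F_k$ is orthogonal to the constants and to each coordinate of $F_k$. Summing over $k$ gives the two identities. They imply
\begin{equation}\label{eq:second}
\Eh F_KF_K^\top\preceq\Eh Z_{\theta_0}Z_{\theta_0}^\top\preceq\kappa I_d,\qquad L=d\,(\|F_0\|^2-\|F_K\|^2).
\end{equation}
Couple the two Gaussians by adding independent noise with covariance \eqref{eq:conserve} to the one with smaller covariance. This coupling has cost $L$.

For $\theta>0$, the vector $y_\theta$ has a positive density with Gaussian tails. As $V$ is finite-dimensional and $[\theta_0,\pi/2]$ is compact, there is $C''$ with $\|\nabla f(y_\theta)\dot y_\theta\|\le C''\|f(y_{\theta'})\|$ for all $f\in V^d$ and all $\theta,\theta'$ in this interval. Use $f_{k-1}$ as a competitor in \eqref{eq:cd}. Lemma~\ref{lem:compare}(a) gives $\|F_k-F_{k-1}\|\le C''\Delta_k\|F_0\|$. Squaring and summing gives $L\le C'\Delta$.

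(b) All distances between distinct samples are $(\sqrt2+o(1))\sqrt d$. If $|\xi|\le2\sqrt d$, then $|y_{\theta_0}-x_I|\le\sqrt d/4$, so $y_{\theta_0}$ is a copy. This proves the claim for the teacher.

If $u$ is a copy of $x_\nu$, the triangle inequality gives $|u-x_\nu|<|x_\nu-x_{\nu'}|/2$ for $\nu'\ne\nu$. Hence $u\cdot x_\nu/|x_\nu|\ge\sqrt d/4$. The function $h=f_K\cdot x_\nu/|x_\nu|$ lies in $V$, and $\|h\|_2^2\le\kappa$ by \eqref{eq:second}. Lemma~\ref{lem:hyper} and Markov's inequality with $q=cd^{1/M}$ give $\gamma(h\ge\sqrt d/4)\le\exp(-cd^{1/M})$. Sum over the $n\le d^\kappa$ samples.

(c) Enlarge the probability space so that $Z_{\theta_0}=y_{\theta_0}$. Then $F_1=\cos\theta_0\sum_\nu x_\nu P_1\mathbf 1_{I=\nu}+\sin\theta_0\,P_1\xi$. For $h\in V$ with $\|h\|_2=1$, H\"older's inequality with $q=\log n$ gives $\Eh[h(z)\mathbf 1_{I=\nu}]\le C(\log n)^{M/2}/n$. This bounds $\|P_1\mathbf 1_{I=\nu}\|_2$. By \eqref{eq:frame}, the first term of $F_1$ has norm at most $C(\log n)^{M/2}/\sqrt d$. The second has norm at most $\theta_0$.
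\end{proof}

\subsection{Proof of Theorem~\ref{thm:narrow}}\label{app:narrow}

\begin{proof}
Let $A_\theta=\Sigma^{1/2}(r^2\Sigma+s^2I_d)^{-1/2}$ and $R_\theta=\frac d{d\theta}(A_\theta y_\theta)$. We have $A_0=I_d$ and $A_{\pi/2}=\Sigma^{1/2}$. By \eqref{eq:Sigma}, $A_\theta$ and its first two derivatives have bounded operator norm. On $\mathcal A$, therefore, $\|R_\theta\|+\|\dot R_\theta\|\le C$.

\emph{Reduction to a residual.} Work on $\mathcal A$ and apply Lemma~\ref{lem:compare}(b) with $G_k=A_{\theta_k}Z_{\theta_k}$. The initial error is at most $C\theta_0$. The derivative of $A_\theta Z_\theta$ is $u(\theta,Z_\theta)$, where $u(\theta,x)=\dot A_\theta x+A_\theta v_\theta(x)$, and $u(\theta,y_\theta)=R_\theta-A_\theta e_\theta$. If $\cos\theta_k\ge\mu$, Lemmas~\ref{lem:compare}(a) and~\ref{lem:collapse} give $\|G_k-G_{k-1}-\Delta_ku(\theta_k,Z_{\theta_k})\|\le C\Delta_k^2$. The other steps have total length at most $2\mu+\Delta$, and each has $\|G_k-G_{k-1}\|\le C\Delta_k$ by Lemma~\ref{lem:compare}(a). Hence
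\begin{equation}\label{eq:narrow}
\|f_K(z)-\Sigma^{1/2}z\|\le C(\theta_0+\Delta+\mu)+\sum_k\Delta_k\|\Pi_{\theta_k}R_{\theta_k}\| .
\end{equation}

\emph{The residual.} Fix $\theta$. Draw one independent noise $\xi_\nu$ for each sample, and let $(y^\nu,R^\nu)$ be the value of $(y_\theta,R_\theta)$ at $(I,\xi)=(\nu,\xi_\nu)$. Exchanging a supremum and an expectation gives
\[
d\|\Pi_\theta R_\theta\|^2=\sup_{f\in V^d}\Eh\big[2f(y_\theta)\cdot R_\theta-|f(y_\theta)|^2\big]
\le\E_{\xi_1,\dots,\xi_n}\sup_{f\in V^d}\frac1n\sum_\nu\big[2f(y^\nu)\cdot R^\nu-|f(y^\nu)|^2\big].
\]
The last supremum equals $n^{-1}|\mathsf P\mathsf R|^2$. Here $\mathsf R$ has rows $R^\nu$, and $\mathsf P$ projects $\R^n$ onto $\{(h(y^\nu))_\nu:h\in V\}$, so its rank is at most $p+d+1$.

Now average over the Gaussian data, without restricting to $\mathcal A$. In an eigenbasis of $\Sigma$, the coordinates of $A_\theta y^\nu$ are independent Gaussian processes in $\theta$ with constant variance. Each is therefore independent of its derivative at the same time. Thus the $R^\nu$ are independent, centered, and independent of $(y^\nu)_\nu$, hence of $\mathsf P$. It follows that $\E|\mathsf P\mathsf R|^2\le(p+d+1)\E|R^1|^2\le Cd(p+d)$. Inserting this in \eqref{eq:narrow} proves the first claim.

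\emph{The teacher.} For any coupling of $x\sim\mathcal N(0,\Sigma)$ with $x_I$,
\[
\E|x-x_I|^2\ge(2-\mu)d-2\,\E\max_\nu x\cdot x_\nu\ge(2-\mu)d-C\sqrt{d\log n}\ge(2-C\mu)d .
\]
Since $\|y_{\theta_0}-x_I\|\le C\theta_0$, the second claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}\label{app:signal}

From now on $d\le n\le p$ and $\delta\le1$. Put $\Lambda=p/n$. Since $\mu^2d\ge1$,
\begin{equation}\label{eq:small}
\mu^2\le\Lambda\mu^2\le\frac{p\mu^2}d\le p\mu^4\le\frac{np\mu^4}d\le\delta^2,\qquad n\mu^3\le\delta,\qquad n\le d^{3/2}.
\end{equation}
Call $\phi$ \emph{admissible} if it is smooth, it and all its derivatives have polynomial growth, and its Hermite coefficients $\phi_0,\phi_1$ vanish. For admissible $\phi,\psi$ let $\kk_{\phi\psi}(x,x')=\E_w\phi(w\cdot x)\psi(w\cdot x')$.

\begin{lemma}\label{lem:kernel}
Let $y=\cos\theta\,x_\nu+\sin\theta\,\xi$ and $y'=\cos\theta'\,x_{\nu'}+\sin\theta'\,\xi'$, with $\theta,\theta'\in[0,\pi/2]$ and independent $\xi,\xi'\sim\gamma$. In $L^2(\xi,\xi')$,
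\[
\kk_{\phi\psi}(y,y')=\begin{cases}O(\mu^2),&\nu\ne\nu',\\ \sum_j\phi_j\psi_j(\cos\theta\cos\theta')^j+O(\mu),&\nu=\nu'.\end{cases}
\]
The same estimates hold after one differentiation in $\theta$. The constants depend only on growth bounds for $\phi,\psi$ and their first four derivatives.
\end{lemma}
\begin{proof}
We have $\kk_{\phi\psi}(y,y')=\mathcal K(\Gamma)$ with $\Gamma=(|y|^2,|y'|^2,y\cdot y')/d$. Here $\mathcal K(\Gamma)=\E\phi(X_1)\psi(X_2)$ for a centered Gaussian pair with variances $\Gamma_1,\Gamma_2$ and covariance $\Gamma_3$. Price's identities~\cite{price} state that
\[
\nabla\mathcal K=\big(\tfrac12\E\phi''(X_1)\psi(X_2),\ \tfrac12\E\phi(X_1)\psi''(X_2),\ \E\phi'(X_1)\psi'(X_2)\big).
\]
Applying them twice shows that $\mathcal K$ is $C^2$ up to the boundary of its convex domain, with derivatives of polynomial growth. By admissibility, $\mathcal K$ and $\nabla\mathcal K$ vanish at $(1,1,0)$. By Mehler's formula, $\mathcal K(1,1,t)=\sum_j\phi_j\psi_jt^j$. Expanding the inner products and using Assumption~\ref{ass:data}, we see that $\Gamma-(1,1,\mathbf 1_{\nu=\nu'}\cos\theta\cos\theta')$ and its $\theta$-derivative are $O(\mu)$ in every fixed $L^q$. Taylor's theorem and the chain rule give the claims.
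\end{proof}

Define $\beta_\phi(w)=n^{-1/2}\sum_\nu x_\nu\phi(w\cdot x_\nu)$ and $\beta=\beta_{H_\ell}$. Then
\begin{equation}\label{eq:iid}
\Psi(x)=p^{-1/2}\sum_j\beta(w_j)\sigma(w_j\cdot x)
\end{equation}
is a sum of independent terms.

\begin{lemma}\label{lem:beta}
For admissible $\phi$, $\E_w|\beta_\phi|^2=d\,(\E\phi(X)^2+O(\delta))$. Every fixed $L^q$ norm of $|\beta|$ is $O(\sqrt d)$, and the event $|\beta|>C\sqrt d$ has negligible probability.
\end{lemma}
\begin{proof}
We have $\E_w|\beta_\phi|^2=n^{-1}\sum_{\nu,\nu'}(x_\nu\cdot x_{\nu'})\kk_{\phi\phi}(x_\nu,x_{\nu'})$. By Lemma~\ref{lem:kernel} at $\theta=\theta'=0$, the diagonal contributes $d(\E\phi(X)^2+O(\mu))$ and the rest is $O(dn\mu^3)$. Now use \eqref{eq:small}. The moment bounds follow from (T3) applied to $|\beta|^2$.

The Jacobian $\nabla\beta=n^{-1/2}\sum_\nu H_\ell'(w\cdot x_\nu)x_\nu x_\nu^\top$ has operator norm at most $\kappa\sqrt n\max_\nu|H_\ell'(w\cdot x_\nu)|$. By (T1), the $L^q$ norm of $|\beta|-\E|\beta|$ is at most $C_q\sqrt{n/d}\,n^{1/q}\le C_qd^{1/4+3/(2q)}$. Hence $|\beta|>\E|\beta|+\sqrt d$ has probability at most $C_q'd^{3/2-q/4}$ for every $q\ge2$.
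\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Split $N_\theta=N_\theta^\circ+B_\theta$, where $N_\theta^\circ=\Psi(y_\theta)-\E_W\Psi(y_\theta)$. By \eqref{eq:iid}, \eqref{eq:frame} and Lemma~\ref{lem:beta},
\[
\|N_\theta^\circ\|_*^2+\|\dot N_\theta^\circ\|_*^2\le\frac1d\,\E_w\Big[|\beta|^2\,\Eh\big(\sigma(w\cdot y_\theta)^2+\sigma'(w\cdot y_\theta)^2(w\cdot\dot y_\theta)^2\big)\Big]\le C .
\]
With $\kk=\kk_{\sigma H_\ell}$, the remaining term is
\[
B_\theta=\sqrt\Lambda\Big[x_I\big(\kk(y_\theta,x_I)-\sigma_\ell r^\ell\big)+\sum_{\nu\ne I}x_\nu\kk(y_\theta,x_\nu)\Big].
\]
Lemma~\ref{lem:kernel} with $\theta'=0$, together with \eqref{eq:frame} and \eqref{eq:small}, gives
\begin{equation}\label{eq:bias}
\|B_\theta\|^2+\|\dot B_\theta\|^2\le C\Lambda(\mu^2+n^2\mu^4/d)\le C\delta^2 .
\end{equation}
Since $\delta\le1$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:orth}}\label{app:orth}

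\begin{proof}
Fix $\theta$ and drop it from the notation. Put $U=x_I-mN^\circ$, so that $Y=\cos\alpha\,(U-mB)$. We will show that, for a small constant $c_0\le1/2$ and $r\le c_0$,
\begin{equation}\label{eq:goal}
\|\Pi U\|_*\le C\big[(1+m)(r+\delta)+m^2r^\ell\big].
\end{equation}
With \eqref{eq:bias} and $\cos\alpha=(1+m^2)^{-1/2}$, this gives $\|\Pi Y\|_*\le C(\delta+r+mr^\ell)$. That bound also holds for $r>c_0$, because $\|Y\|_*\le C$ always. The lemma then follows from $r=\eps(m/\sigma_\ell)^{1/\ell}$ and $\eps^\ell\le\eps^2$.

\medskip\noindent\emph{Step 1: reduction to correlations with single features.}
Let $t_0(w)=\Eh\sigma(w\cdot y)$ and $t_1(w)=\Eh\sigma'(w\cdot y)$. Both are $C$-Lipschitz by \eqref{eq:frame}. Since $\E\sigma(X)=\E\sigma'(X)=0$, their means over $w$ are at most $C\,\Eh\big||y|/\sqrt d-1\big|\le C\mu$ in absolute value. By (T1), both are $O(\mu)$ in every fixed $L^q$. Let $\mathcal G$ be the event that $\mathcal E$ holds, that $|t_0(w_j)|+|t_1(w_j)|\le C\mu$ for all $j$, and that $\|W\|_\op^2\le Cp/d$. By (T1) and (T4), its complement has negligible probability. As $\E_W\|U\|^4\le d^C$, that complement contributes negligibly to \eqref{eq:goal}.

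Work on $\mathcal G$. After changing its affine coefficients, any $h\in V$ can be written as
\[
h(y)=a_0+a\cdot(y-\Eh y)+\sum_jb_j\varphi_j,\qquad \varphi_j=\sigma(w_j\cdot y)-t_0(w_j)-t_1(w_j)\,w_j\cdot(y-\Eh y).
\]
Then $a_0=\Eh h(y)$ and $a=\Eh\nabla h(y)=s^{-1}\Eh[\xi h(y)]$, so $a_0^2+|a|^2\le C\,\Eh h(y)^2$. Applying (T2) in $\xi$, then \eqref{eq:riesz}, then Jensen's inequality in $I$, we get
\[
\Eh h(y)^2\ge\frac{s^{2M}}{2M!}\sum_jb_j^2\big(\Eh\sigma^{(M)}(w_j\cdot y)\big)^2\ge c|b|^2 .
\]
The last step uses $\Eh\sigma^{(M)}(w_j\cdot y)=\sqrt{M!}\,\sigma_M+O(r+\mu)$, which follows from \eqref{eq:frame}; this fixes $c_0$. Thus the coefficients of $h$ are controlled by its $L^2$ norm. By duality in each coordinate of $U$,
\[
d\|\Pi U\|^2\le C\Big(|\Eh U|^2+|J|^2+\sum_j|\Eh[\varphi_jU]|^2\Big),\qquad J=\Eh[U(y-\Eh y)^\top].
\]
Put $\omega_j=\Eh[\sigma(w_j\cdot y)U]$, so that $\Eh[\varphi_jU]=\omega_j-t_0(w_j)\Eh U-t_1(w_j)Jw_j$. We have $\mu^2\sum_j|Jw_j|^2\le\mu^2\|W\|_\op^2|J|^2\le C|J|^2$ by \eqref{eq:small}. Hence, on $\mathcal G$,
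\begin{equation}\label{eq:dual}
d\|\Pi U\|^2\le C\Big(p\mu^2|\Eh U|^2+|J|^2+\sum_j|\omega_j|^2\Big).
\end{equation}
We bound the unconditional expectation of each term on the right.

\medskip\noindent\emph{Step 2: the affine terms.}
By \eqref{eq:frame} and \eqref{eq:iid}, $\E_W|\Eh U|^2\le2\kappa+2m^2\E_w[|\beta|^2t_0^2]\le C(1+m^2d\mu^2)$. So \eqref{eq:small} gives
\[
p\mu^2\,\E_W|\Eh U|^2\le Cd(1+m^2)\delta^2 .
\]
Next, $\Eh[x_I(y-\Eh y)^\top]=r\Cov(x_I)$ has squared Frobenius norm at most $\kappa^2r^2d$. Gaussian integration by parts gives
\[
\lambda(w):=\Eh[\sigma(w\cdot y)(y-\Eh y)]=r\,\Eh[\sigma(w\cdot y)(x_I-\Eh x_I)]+s^2t_1(w)w ,
\]
so $|\lambda(w)|\le Cr(1+|w|)+|t_1(w)||w|$. Using \eqref{eq:iid} again,
\[
\E_W|J|^2\le Cr^2d+2m^2\E_w[|\beta|^2|\lambda|^2]\le Cd\big(r^2+m^2(r+\mu)^2\big).
\]

\medskip\noindent\emph{Step 3: cancellation in the nonlinear terms.}
Define
\[
\zeta(w)=\Eh[\sigma(w\cdot y)x_I],\qquad Q(w,w')=\Eh[\sigma(w\cdot y)\sigma(w'\cdot y)],\qquad \bar\beta(w)=\E_{w'}[\beta(w')Q(w,w')].
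\]
Then
\begin{equation}\label{eq:three}
\omega_j=\Big[\zeta(w_j)-\frac m{\sqrt p}\beta(w_j)\Big]+\frac m{\sqrt p}\beta(w_j)\big[1-Q(w_j,w_j)\big]-\frac m{\sqrt p}S_j,
\end{equation}
where $S_j=\sum_{i\ne j}[\beta(w_i)Q(w_j,w_i)-\bar\beta(w_j)]-\bar\beta(w_j)$.

For the first term, Mehler's formula gives $\E\sigma(ru+sX)=\sigma_\ell r^\ell H_\ell(u)+r^{\ell+1}\chi_r(u)$, where $\chi_r$ has only Hermite components above $\ell$. It is a Taylor remainder in $r$ of the function $\E\sigma(ru+\sqrt{1-r^2}X)$. By the integral form of the remainder, $\chi_r$ and each of its $u$-derivatives are $O((1+|u|)^{\ell+1})$, uniformly in $r\le1/2$. So $\chi_r$ is uniformly admissible. In $\zeta(w)=n^{-1}\sum_\nu x_\nu\E\sigma(rw\cdot x_\nu+s|w|X)$, replacing $|w|$ by $1$ costs at most $C\big||w|-1\big|$ by \eqref{eq:frame}. Hence
\[
\Big|\zeta(w)-\frac m{\sqrt p}\beta(w)\Big|\le\frac{r^{\ell+1}}{\sqrt n}|\beta_{\chi_r}(w)|+C\big||w|-1\big| .
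\]
By Lemma~\ref{lem:beta} and \eqref{eq:small}, the first term of \eqref{eq:three} contributes at most $C(\Lambda r^{2\ell+2}d+p/d)\le Cd(m^2r^2+\delta^2)$ to $\sum_j\E_W|\omega_j|^2$.

For the second term, compare $w\cdot y$ with the standard normal variable $w\cdot\xi/|w|$. Since $\sigma$ is Lipschitz and $\E\sigma(X)^2=1$,
\begin{equation}\label{eq:diag}
|Q(w,w)-1|\le C(1+|w|)^2\big(r+\big||w|-1\big|\big).
\end{equation}
So this term contributes at most $Cdm^2(r+\mu)^2$.

For the third term, the bracketed summands of $S_j$ are independent and centered given $w_j$. Therefore $\E_W|S_j|^2\le p\,\E[|\beta(w')|^2Q(w,w')^2]$. By the tail bound in Lemma~\ref{lem:beta}, this is at most $Cpd\,\E Q(w,w')^2$ plus a negligible amount. Let $y'$ be an independent copy of $y$. The two share their training sample with probability $1/n$, so Fubini's theorem and Lemma~\ref{lem:kernel} give
\[
\E Q(w,w')^2=\E_{y,y'}\kk_{\sigma\sigma}(y,y')^2\le C\Big(\mu^4+\frac{r^{4\ell}+\mu^2}n\Big).
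\]
By \eqref{eq:small} and $\Lambda r^{2\ell}=m^2/\sigma_\ell^2$, the third term contributes at most $Cdm^2(\delta^2+m^2r^{2\ell})$.

Inserting the bounds of Steps 2 and 3 in \eqref{eq:dual} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

\begin{proof}
The angle $\alpha$ decreases to $\alpha(\pi/2)=0$. From $m=\sigma_\ell(r/\eps)^\ell$ and $\ell\ge2$,
\begin{equation}\label{eq:alpha}
|\dot\alpha|\le\frac{Cm^{1-1/\ell}}{\eps(1+m^2)}\le\frac C\eps,\qquad \int_0^{\pi/2}\cos\alpha\,d\theta\le\int_0^{\pi/2}\min\{1,1/m\}\,d\theta\le C\eps .
\end{equation}
Write $\alpha_k=\alpha(\theta_k)$ and $\rho_k=\alpha_{k-1}-\alpha_k\in[0,C\Delta/\eps]$. We apply Lemma~\ref{lem:compare}(b) to $G_k=\cos\alpha_k\,\Psi(Z_{\theta_k})$. By \eqref{eq:rotation} and Lemmas~\ref{lem:signal} and~\ref{lem:compare}(a),
\begin{align}
\|F_0-G_0\|_*&\le C(\theta_0+\cos\alpha_0)\le C(\theta_0+\eps),\label{eq:init}\\
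\|G_k-G_{k-1}\|_*&\le C\rho_k+C\int_{\theta_{k-1}}^{\theta_k}\cos\alpha\,d\theta .\label{eq:crude}
\end{align}

\emph{Steps with $\cos\theta_k<\mu$.} At the first such step, $\alpha_k\le\sqrt\Lambda\mu^\ell\le\delta$. So the $\rho_k$ of these steps sum to at most $\delta+C\Delta/\eps$. By \eqref{eq:alpha} and \eqref{eq:crude}, their total contribution is at most $C\eta$.

\emph{Steps with $\cos\theta_k\ge\mu$.} Let $\mathsf D_k=D_{\theta_k}(Z_{\theta_k})$ and $\mathsf N_k=\Psi(Z_{\theta_k})-m(\theta_k)\mathsf D_k$, so that $G_k=\sin\alpha_k\,\mathsf D_k+\cos\alpha_k\,\mathsf N_k$. Evaluated at $y_\theta$, the functions $D_\theta$ and $\Psi-mD_\theta$ equal $x_I+se_\theta$ and $N_\theta-mse_\theta$. Lemmas~\ref{lem:compare}(a), \ref{lem:signal} and~\ref{lem:collapse} therefore give
\[
\|\mathsf D_k\|_*+\|\mathsf N_k\|_*\le C,\qquad \|\mathsf D_k-\mathsf D_{k-1}\|_*\le\delta\Delta_k,\qquad \|\mathsf N_k-\mathsf N_{k-1}\|_*\le C\Delta_k ,
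\]
and $\mathsf Y_k=\cos\alpha_k\,\mathsf D_k-\sin\alpha_k\,\mathsf N_k$ satisfies $\|P_k\mathsf Y_k\|_*\le\|\Pi_{\theta_k}Y_{\theta_k}\|_*+\delta$. Now
\begin{align*}
G_k-G_{k-1}={}&(\sin\alpha_k-\sin\alpha_{k-1})\mathsf D_k+(\cos\alpha_k-\cos\alpha_{k-1})\mathsf N_k\\
&+\sin\alpha_{k-1}(\mathsf D_k-\mathsf D_{k-1})+\cos\alpha_{k-1}(\mathsf N_k-\mathsf N_{k-1}).
\end{align*}
The first line is $-\rho_k\mathsf Y_k$ up to an error of norm $C\rho_k^2$. By Lemma~\ref{lem:orth},
\[
\|P_k(G_k-G_{k-1})\|_*\le C\big[\rho_k\Phi(\alpha_k)+\rho_k^2+\Delta_k(\delta+\cos\alpha_{k-1})\big],
\]
where $\Phi(\alpha)=\delta+\eps\tan^{1/\ell}\alpha+\min\{1,\eps^2\tan^2\alpha\}$. Since $\Phi$ is increasing,
\[
\sum_k\rho_k\Phi(\alpha_k)\le\int_0^\infty\frac{\delta+\eps m^{1/\ell}+\min\{1,\eps^2m^2\}}{1+m^2}\,dm\le C(\delta+\eps).
\]
Also $\sum_k\rho_k^2\le C\Delta/\eps$. Since $\cos\alpha$ increases with $\theta$, \eqref{eq:alpha} gives $\sum_k\Delta_k\cos\alpha_{k-1}\le C\eps$. Adding all contributions yields $\|F_k-G_k\|_*\le C\eta$ for every $k$, which is the first claim.

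\emph{The loss.} By \eqref{eq:iid}, Lemma~\ref{lem:beta} and \eqref{eq:diag} at $r=0$, we have $\|\Psi(z)\|_*^2\ge d^{-1}\E_w[|\beta|^2Q(w,w)]\ge1-C\delta$. Hence $\|F_K\|_*^2\ge1-C\eta$. Since $\|F_0\|^2\le1+\mu$, \eqref{eq:second} gives $\E_WL\le C\eta d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:recall}}\label{app:recall}

\begin{proof}
(a) We claim that outside an event of negligible probability,
\begin{equation}\label{eq:upper}
\Eh h(y_\theta)^2\le C\,\frac pd\,\|h\|_2^2\qquad\text{for all }h\in V .
\end{equation}
Let $h_b(x)=\sum_jb_j\sigma(w_j\cdot x)$. By (T4), its Lipschitz constant is at most $C\|W\|_\op|b|\le C\sqrt{p/d}\,|b|$. So the variance of $h_b(y_\theta)$ given $I$ is at most $C(p/d)|b|^2$.

The conditional means of $h_b(y_\theta)$ form the vector $T^\top b$. Here $T$ is the $p\times n$ matrix with rows $T(w_j)$, and $T(w)_\nu=\E\sigma(rw\cdot x_\nu+s|w|X)$. By Assumption~\ref{ass:data}, the map $w\mapsto T(w)$ is $C\sqrt n$-Lipschitz. Thus (T1) and (T4) give $\|T-\E_WT\|_\op^2\le Cpn/d$. Since $\E\sigma(X)=0$,
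\[
|\E_wT(w)_\nu|\le C\,\E_\xi\Big|\frac{|rx_\nu+s\xi|^2}d-1\Big|\le C\Big(\Big|\frac{|x_\nu|^2}d-1\Big|+\frac1{\sqrt d}\Big).
\]
The last inequality of Assumption~\ref{ass:data} then gives $\|\E_WT\|_\op^2\le Cpn/d$. Altogether, $\Eh h_b(y_\theta)^2\le C(p/d)|b|^2$.

The same bound holds at $\theta=\pi/2$, and $|b|\le C\|h\|_2$ by Lemma~\ref{lem:hyper}. So the affine function $h-h_b$ has $a_0^2+|a|^2=\|h-h_b\|_2^2\le C(p/d)\|h\|_2^2$. With \eqref{eq:frame}, this proves \eqref{eq:upper}.

Let $\mathcal B$ be the event that \eqref{eq:upper} holds, and apply it to each coordinate of $f_K-\Psi$. Theorem~\ref{thm:wide} and Lemma~\ref{lem:signal} give
\[
\|\mathbf 1_{\mathcal B}(f_K(y_\theta)-mx_I)\|_*\le C\sqrt{p/d}\,\eta+C .
\]
Divide by $m=\sigma_\ell\sqrt{p/n}\,r^\ell$ and use $\sqrt{n/p}\le\eps\le\eta$.

(b) Lemma~\ref{lem:compare}(b) holds for the larger space with the same $G_k$. Dropping the projections and using \eqref{eq:alpha}--\eqref{eq:crude} gives $\|F_k-G_k\|_*\le C(\theta_0+\eps+\pi/2-\alpha_k)$. By \eqref{eq:rotation}, $\|\cos\alpha_k\,\Psi(y_{\theta_k})-x_I\|_*\le C\cos\alpha_k$. Both $\pi/2-\alpha_k$ and $\cos\alpha_k$ are at most $1/m(\theta_k)=\sigma_\ell^{-1}(\eps/\cos\theta_k)^\ell$.
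\end{proof}

\end{document}
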